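# Feedback Linearization of Single-Input Plants at One or Two Sampling Periods: A Transcendence based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of the domain of feedback linearization of a sampled control system presuppose that this domain is nonempty. The classical obstructions assume linearizability on a whole interval of sampling periods. We prove rigidity theorems that need only one or two periods. They concern analytic single-input plants with $n\ge2$ states, near an equilibrium with controllable linearization.

First, let the plant be control-affine with rationally independent poles, and let $p,q$ be coprime with $p+q>n$. If $T$ avoids a countable set that depends only on the poles, then feedback linearizability of the exact sampled models at the periods $pT$ and $qT$ forces the plant to be linear in suitable state coordinates.

Second, let the plant have algebraic Taylor coefficients and simple nonzero poles. Then feedback linearizability at a single algebraic period implies that one transformation makes the sampled model linear at every period. For polynomial plants of this kind with rational coefficients, the property is decidable. An example shows that the arithmetic hypotheses cannot simply be removed.

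## 1 Introduction

Feedback linearization is a local technique, and its use requires knowledge of the region on which it is valid. Jindal, Chatterjee and Banavar [1] bound this region from below for discrete-time systems by a quantitative implicit function theorem, with discretized plants among their motivations. Their bounds take the linearizing maps as given. This article asks when such maps exist for a continuous-time plant driven through a zero-order hold.

Sampling can destroy feedback linearizability [2, 3]. A conjecture going back to Grizzle predicts that linearizability at all small periods forces the plant to be linear after a change of state coordinates. Arapostathis et al. [4] showed that linearizability on an open set of periods imposes highly nongeneric constraints. Chung and Grizzle [5] obtained results of the same kind for observers. Later work avoids the obstruction by digital compensation [6], or by constructing approximate discretizations that are linearizable [7]. For single-input discrete-time systems, flatness is equivalent to static feedback linearizability [8], so the question also underlies flatness-based digital control.

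An interval of periods allows one to expand in the period and equate each coefficient to zero. A controller, however, runs at a fixed rate. At a fixed period the terms of that expansion can cancel, and the nonlinearity could be tuned to make them cancel. This does happen (Example 4.3). We know of no earlier result that determines the admissible plants from finitely many prescribed periods.

Our method replaces variation of the period by transcendence. If the $\mu_i$ are the poles, the numbers $e^{\mu_iT}$ can often be treated as indeterminates. They can then be given values that no sampling period produces.

### 1.1 Contributions

All plants are analytic, have one input and $n\ge2$ states, and have a controllable linearization at the equilibrium considered.

(i) For control-affine plants, **two periods** satisfying an independence condition force linearity in state coordinates (Theorem 3.1). The condition involves only the poles and the periods. The nonlinear terms may have arbitrary real coefficients, chosen with knowledge of the periods.

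(ii) For plants with algebraic Taylor coefficients and simple nonzero poles, we determine all those that are linearizable at **one algebraic period** (Theorem 3.4). Resonances and nonaffine dependence on the input are allowed.

(iii) In the setting of (ii), the property is decidable for polynomial plants with rational coefficients (Proposition 4.1). Section 4.2 gives examples that delimit the hypotheses.

### 1.2 Notations

We put $N=n+1$. Maps and vector fields are germs at the origin unless they are called formal. The pullback of $V$ by $G$ is $G^*V=(\mathrm DG)^{-1}V\circ G$, and $[V,W]=\mathrm DW\,V-\mathrm DV\,W$. The field of algebraic numbers is $\overline{\mathbb Q}$.

## 2 Sampling and Transcendence: Preliminaries

A *plant* is a system
$$\Sigma:\quad \dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R,\quad n\ge2,$$
where $f$ is analytic, $f(0,0)=0$, and the pair $A=\mathrm D_xf(0,0)$, $b=\mathrm D_uf(0,0)$ is controllable. Its *poles* $\mu_1,\dots,\mu_n$ are the eigenvalues of $A$. It is *control-affine* if $f=f_0(x)+ug(x)$. It is *state-linear* if an analytic change of coordinates $z=\phi(x)$ gives $\dot z=Az+bu$.

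Let $X=(f,0)$ on $\mathbb R^N$, with flow $\Phi_t(x,u)=(F_t(x,u),u)$. The *sampled model* $\Sigma_T$ is $x^+=F_T(x,u)$.

**Definition 2.1.** $\Sigma_T$ is *feedback linearizable* if an analytic change of coordinates $(z,v)=(\phi(x),\psi(x,u))$ fixing the origin turns it into a controllable linear system. The maps and their domain may depend on $T$.

Put
$$U=\partial_u,\qquad U_t=\Phi_t^*U,\qquad M=\mathrm DX(0),\qquad \gamma_t=U_t(0)=e^{-tM}\gamma_0 .$$
Controllability says that $\gamma_0$ is a cyclic vector of $M$. Hence $\det(\gamma_{t_1},\dots,\gamma_{t_N})/\prod_{i<j}(t_j-t_i)$ is nonzero near $t=0$. So **any $N$ of the vectors $\gamma_t$, for small distinct $t$, are independent**. We call this *general position*.

The next lemma is a form of the usual necessary conditions [2, 9].

**Lemma 2.2.** *If $\Sigma_T$ is feedback linearizable, then*
$$U\wedge U_T\wedge\dots\wedge U_{kT}\wedge[U,U_{kT}]=0,\qquad 1\le k\le n-1.\tag{2.1}$$

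*Proof.* The Brunovský form gives state coordinates $z_j=z_0\circ\Phi_{jT}$, $0\le j\le n-1$. Define $z_j$ by the same formula for larger $j$. Then $U_{iT}$ annihilates $z_i,\dots,z_{i+n-1}$. Thus the $k+2$ fields in (2.1) annihilate $z_k,\dots,z_{n-1}$, and lie in a distribution of rank $k+1$. ∎

### 2.1 Classical tools

**(T-a) Lindemann–Weierstrass** [10, Theorem 1.4]. The exponentials of distinct algebraic numbers are linearly independent over $\overline{\mathbb Q}$. Consequently the exponentials of $\mathbb Q$-independent algebraic numbers are algebraically independent.

**(T-b) Exponentials of algebraic series** (a special case of [11]). Let $\mathbb F$ be a field of characteristic zero. If $y\in u\mathbb F[[u]]$ and $e^y$ are both algebraic over $\mathbb F(u)$, then $y=0$.

**(T-c) Poincaré–Dulac** [12, §4]. Suppose the poles are simple and nonzero. There are formal complex coordinates $(\xi_1,\dots,\xi_n,u)$ in which $X=S+Z$. Here $S=\sum\mu_i\xi_i\partial_i$, the field $Z$ has order at least two, $[S,Z]=0$ and $Zu=0$. If $f$ has algebraic Taylor coefficients, the change of coordinates can be taken over $\overline{\mathbb Q}$.

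**(T-d) State linearization** [13, Theorem 5.3]. A control-affine plant is state-linear if and only if the fields $\mathrm{ad}_{f_0}^kg$, $k\ge0$, commute. In particular, a formal complex linearization by state coordinates implies an analytic real one.

**(T-e) Chevalley's extension theorem** [14, Theorem 10.2]. Every local subring of a field is dominated by a valuation ring of that field.

## 3 Rigidity at One or Two Periods

### 3.1 Two periods and arbitrary coefficients

**Theorem 3.1.** *Let $\Sigma$ be a control-affine plant, let $T_1,T_2>0$, and put $K=\mathbb Q(\mu_1,\dots,\mu_n,T_1,T_2)$. Assume one of the following.*

*(a) $T_1=pT$ and $T_2=qT$, where $p,q$ are coprime positive integers with $p+q>n$, and the $n$ numbers $e^{\mu_iT}$ are algebraically independent over $K$.*

*(b) The $2n$ numbers $e^{\mu_iT_j}$ are algebraically independent over $K$.*

*Then $\Sigma_{T_1}$ and $\Sigma_{T_2}$ are both feedback linearizable if and only if $\Sigma$ is state-linear.*

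We first write the problem as a system of polynomial equations and solve a limiting case.

Either hypothesis makes the poles $\mathbb Q$-independent. The only resonant terms in (T-c) are then $u^k\xi_i\partial_i$, so
$$X=\sum_i(\mu_i+\delta_i(u))\,\xi_i\partial_i,\qquad U=\partial_u+\sum_ia_i(\xi,u)\,\partial_i,\qquad \delta_i(0)=0 .\tag{3.1}$$
Controllability gives $a_i(0,0)\ne0$. Dividing $\xi_i$ by $a_i(0,u)$, we arrange that
$$a_i(0,u)=1.\tag{3.2}$$

For $w\ge1$, let $c_w$ be the vector of all coefficients of degree $w$ in the $a_i$ and $\delta_i$, and put $c=(c_w)_{w\ge1}$. If $c=0$, the functions $\xi_i-u$ are formal state coordinates in which the plant is linear. By (T-d), our goal is therefore $c=0$. The plant being control-affine means that
$$[U,[U,X]]=0.\tag{3.3}$$

In case (b) put $(p,q)=(1,n)$. In both cases choose $\varepsilon\in\mathbb C$ transcendental over the field generated by $K$ and the $e^{\mu_iT_j}$, and write
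$$e^{\mu_iT_1}=(\varepsilon/r_i)^p,\qquad e^{\mu_iT_2}=(\varepsilon/r_i')^q .$$
In case (a) we take $r_i=r_i'=\varepsilon e^{-\mu_iT}$ and set $\theta=(\varepsilon,r)$. In case (b) we set $\theta=(\varepsilon,r,r')$. The entries of $\theta$ are algebraically independent over $K$.

The map $\Phi_{kT_1}$ multiplies $\xi_i$ by $(\varepsilon/r_i)^{kp}e^{kT_1\delta_i(u)}$. Therefore
$$\varepsilon^{kp}U_{kT_1}=\varepsilon^{kp}\partial_u+\sum_i\Big(r_i^{kp}e^{-kT_1\delta_i}\,a_i\circ\Phi_{kT_1}-\varepsilon^{kp}kT_1\delta_i'\xi_i\Big)\partial_i ,\tag{3.4}$$
and similarly for $T_2$.

Insert these rescaled fields in (2.1), for both periods, and adjoin (3.3). The Taylor coefficients of the resulting identities are polynomials in $c$ over $K[\varepsilon,r^{\pm1},r'^{\pm1}]$. Give $c_w$ the weight $w$. Dilating $(\xi,u)$ shows that the Taylor coefficients of degree $w-1$ are homogeneous of weight $w$. So the equations have the form
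$$L_w(\theta)\,c_w+Q_w(\theta;c_1,\dots,c_{w-1})=0,\qquad w\ge1,\tag{3.5}$$
where $L_w$ is a matrix and $Q_w$ is homogeneous of weight $w$.

Let $\theta_0$ be the point $\varepsilon=0$, $r_i=r_i'=i$. By (3.2), the rescaled fields become at $\theta_0$
$$E_k=\sum_{i=1}^n i^{kp}e^{-kT_1\delta_i(u)}\partial_i,\qquad E_k'=\sum_{i=1}^n i^{kq}e^{-kT_2\delta_i(u)}\partial_i .$$

**Lemma 3.2.** *At $\theta=\theta_0$ the following hold.*

*(a) Over any field $\mathbb F\supset K$, the only solution of (3.5) is $c=0$.*

*(b) $L_w(\theta_0)$ is injective for every $w\ge3$.*

*Proof.* A vector $c_w\in\ker L_w(\theta_0)$ gives a solution over $K[\sigma]/(\sigma^2)$ whose only nonzero entry is $\sigma c_w$. The first two claims apply to solutions over this ring as well as over $\mathbb F$.

*Claim 1: $U$ splits into scalar equations.* Let $\mathcal E_k$ and $\mathcal E'_k$ be spanned by $E_1,\dots,E_k$ and by $E'_1,\dots,E'_k$. Let $\mathcal E_n=\mathcal E_n'$ be spanned by all the $\partial_i$.

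The exponents $p,\dots,kp,q,\dots,(n-k)q$ are distinct, because $lp=mq$ implies $l+m\ge p+q>n$. Generalized Vandermonde determinants with distinct positive nodes and distinct exponents do not vanish. Hence $\mathcal E_k\oplus\mathcal E'_{n-k}=\mathcal E_n$ for every $k$. It follows that there is a basis $P_1(u),\dots,P_n(u)$ in which $P_k$ spans $\mathcal E_k\cap\mathcal E'_{n+1-k}$. Let $P(u)$ be the matrix with these columns, chosen with $P(0)$ rational.

The bracket $[U,E_k]$ has no $u$-component, so the equations say that $[U,E_k]\in\mathcal E_k$. The same holds for $E'_k$. Thus $[U,P_k]$ is a multiple of $P_k$. In the coordinates $\zeta=P(u)^{-1}\xi$, this means that $U\zeta_k$ depends only on $(\zeta_k,u)$.

Solving these scalar equations gives formal coordinates $(x,u)$ with
$$U=\partial_u,\qquad \zeta_k=\varphi_k(x_k,u),\qquad \varphi_k(x_k,0)=x_k .$$
Put $\rho_k=\partial\varphi_k/\partial x_k$ and $H(u)=P^{-1}\mathrm{diag}(\mu_i+\delta_i)P$. Equation (3.3) says that
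$$Xx_k=\frac1{\rho_k}\sum_jH_{kj}(u)\,\varphi_j(x_j,u)\quad\text{is affine in }u.\tag{3.6}$$
The linear part of $Xx$ is $H^0x+\bar gu$, where $H^0=H(0)$ and $\bar g=P(0)^{-1}(\mu_1,\dots,\mu_n)^\top$.

*Claim 2: all $\bar g_k$, $H^0_{k1}$ and $H^0_{1k}$ are nonzero.* The first column of $P(0)$ is proportional to $(i^p)_i$. The first row of $P(0)^{-1}$ annihilates $\mathcal E'_{n-1}(0)$, so its entries are proportional to signed Vandermonde minors. Neither vector has a zero entry. Each number in the claim is therefore a nontrivial rational combination of the $\mu_i$, and these are $\mathbb Q$-independent.

*Claim 3: over $\mathbb F$, the plant is bilinear.* Let $j\ne1$. Differentiate (3.6) for $k=1$ with respect to $x_j$, and for $k=j$ with respect to $x_1$. This gives $\alpha,\alpha'\in\mathbb F[[x]]$ with
$$H_{1j}(u)\frac{\rho_j}{\rho_1}=H^0_{1j}(1+\alpha u),\qquad H_{j1}(u)\frac{\rho_1}{\rho_j}=H^0_{j1}(1+\alpha'u).\tag{3.7}$$
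The product of the left sides does not depend on $x$. So $\alpha+\alpha'$ and $\alpha\alpha'$ are constants, and hence so are $\alpha$ and $\alpha'$. Thus $\rho_j(x_j,u)/\rho_1(x_1,u)$ does not depend on $x$, and every $\rho_k$ depends on $u$ alone. By (3.6), there is a constant matrix $H^1$ with
$$Xx=(H^0+uH^1)x+\bar gu .$$

*Claim 4: over $\mathbb F$, $c=0$.* The equilibrium curve $x_e(u)=-(H^0+uH^1)^{-1}\bar gu$ is rational, and $\xi=C(u)(x-x_e(u))$ with $C=P\,\mathrm{diag}(\rho_k)$.

The series $\mu_i+\delta_i(u)$ are the eigenvalues of $H^0+uH^1$, and they are simple. The $i$th row $C_i$ is the corresponding left eigenvector, normalized through (3.2) by $-C_ix_e'=1$. So the $\delta_i$ and the entries of $C$ are algebraic over $\mathbb F(u)$.

The first column of $C$ is proportional to $E_1$. Hence $e^{-T_1(\delta_i-\delta_j)}$ is algebraic, and (T-b) gives $\delta_i=\delta_j$. Taking traces, $\delta_i=\kappa u$ for a constant $\kappa$.

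Both flags are now independent of $u$, so we may take $P$ constant. Then $H=H^0+\kappa uI$, and (3.7) gives $(1+\alpha u)(1+\alpha'u)=1$. Thus $\alpha=\alpha'=0$, and all $\rho_k$ equal one series $\rho$. It follows that $C=\rho P$, $H^1=\kappa I$ and $(Px_e)_i=-\mu_iu/(\mu_i+\kappa u)$. The normalization $-C_ix_e'=1$ becomes
$$\rho(u)=(1+\kappa u/\mu_i)^2\qquad\text{for every }i .$$
Since $n\ge2$, we get $\kappa=0$ and $\rho=1$. So $\xi_i=(Px)_i+u$ and $c=0$. This proves (a).

*Claim 5: part (b) holds.* For the solution $\sigma c_w$ we may write
$$\varphi_k=x_k+\omega_ku+\sigma\chi_k(x_k,u),\qquad H=H^0+\sigma u^w\tilde H .$$
Here $\omega$ is constant, $\chi_k$ is homogeneous of degree $w+1$, and $\chi_k(x_k,0)=0$. The coefficient of $\sigma$ in $Xx_k$ is
$$h_k=\sum_jH^0_{kj}\chi_j-(H^0x+\bar gu)_k\,\partial_{x_k}\chi_k+u^w\big(\tilde H(x+\omega u)\big)_k ,$$
and it is affine in $u$.

By Claim 2, there is $j\ne k$ with $H^0_{kj}\ne0$. Since $\partial_{x_j}\partial_{x_k}h_k=-H^0_{kj}\partial_{x_k}^2\chi_k$, we find that $\chi_k$ equals $\kappa_kx_k^wu$ plus terms of degree at most one in $x_k$. For $w\ge3$, the coefficient of $x_k^{w-1}u^2$ in $h_k$ is $-w\bar g_k\kappa_k$, so $\kappa_k=0$. Now $h_k$ is affine in $x$, affine in $u$, and homogeneous of degree at least four. Hence $h_k=0$, and $X$ is linear in $(x,u)$.

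Write $\xi_i=\xi_i^0+\sigma\eta_i$ and $\delta_i=\sigma m_iu^w$. Then (3.1) gives $(X-\mu_i)\eta_i=m_iu^w\xi_i^0$. The field $X$ acts diagonally on the monomials in $(\xi^0,u)$. By $\mathbb Q$-independence, $m_i=0$ and $\eta_i$ is a constant multiple of $u^w\xi_i^0$. By (3.2) this constant is zero. So $c_w=0$. ∎

*Proof of Theorem 3.1.* If $\Sigma$ is state-linear, both sampled models are linear in the same coordinates. They are controllable because, for each $j$, the numbers $e^{\mu_iT_j}$ are distinct and different from $1$.

Conversely, let both models be feedback linearizable. By Lemma 2.2, $c$ solves (3.5). Suppose that $c\neq0$. We use a standard specialization argument.

The entries of $\theta$ are algebraically independent, so the local ring $\mathcal O$ of $K[\theta]$ at $\theta_0$ is a subring of $\mathbb C$. By (T-e), it is dominated by a valuation ring $R$ of $\mathbb C$. The residue field $\mathbb F$ of $R$ contains $K$, and $\theta$ reduces to $\theta_0$.

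By Lemma 3.2(b), $L_w(\theta)$ has a left inverse over $\mathcal O$ for $w\ge3$. Inductively, each $c_w$ is a polynomial over $\mathcal O$ in $(c_1,c_2)$, homogeneous of weight $w$. In particular $(c_1,c_2)\ne0$.

Among the nonzero entries of $c_1$ and the square roots of the nonzero entries of $c_2$, choose $t$ of least valuation. The sequence $(t^{-w}c_w)$ also solves (3.5). All its entries lie in $R$, and one of them equals $1$. Its reduction is a nonzero solution over $\mathbb F$ at $\theta_0$, contrary to Lemma 3.2(a). ∎

**Corollary 3.3.** *Let $\mu_1,\dots,\mu_n$ be $\mathbb Q$-independent. There is a countable set $\mathcal Z\subset(0,\infty)$ with the following property. For $T\notin\mathcal Z$ and coprime $p,q\ge1$ with $p+q>n$, every control-affine plant with these poles whose sampled models at $pT$ and $qT$ are feedback linearizable is state-linear. If the $\mu_i$ are algebraic, $\mathcal Z$ contains no algebraic number.*

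*Proof.* Let $\mathcal Z$ be the set of $T$ at which the independence in Theorem 3.1(a) fails. The functions $t,e^{\mu_1t},\dots,e^{\mu_nt}$ are algebraically independent over $\mathbb C$. So each nonzero polynomial over $\mathbb Q(\mu_1,\dots,\mu_n)$ in these functions has a discrete zero set. These countably many sets cover $\mathcal Z$. The last assertion is (T-a). ∎

### 3.2 One period and algebraic coefficients

**Theorem 3.4.** *Let $\Sigma$ be a plant with algebraic Taylor coefficients and simple nonzero poles. The following are equivalent.*

*(a) $\Sigma_T$ is feedback linearizable for one algebraic $T>0$.*

*(b) $U\wedge U_t\wedge[U,U_t]=0$ for all $t$.*

*(c) There are analytic coordinates $(z,v)=(\phi(x),\psi(x,u))$, tangent to the identity, in which $\dot z=Az+bv$ and $\dot v=0$ whenever $u$ is held constant.*

*(d) $\Sigma_t$ is feedback linearizable for every $t>0$ such that $1,e^{\mu_1t},\dots,e^{\mu_nt}$ are distinct.*

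*Proof.* Under (c), every sampled model is linear in $(z,v)$, and it is controllable under the condition in (d). By (T-a) that condition holds at every algebraic $t>0$, so (d) implies (a). That (b) implies (c) is Proposition A.1. It remains to show that (a) implies (b).

Use the coordinates of (T-c) over $\overline{\mathbb Q}$. Put $\Psi=\exp(TZ)$ and $U^s=(e^{sS})^*U$, so that $U_T=\Psi^*U^T$ and $U^s(0)=\gamma_s$. Since $Z$ has order at least two, $\Psi$ has algebraic coefficients.

*Claim 1: for every $s$ and both signs,*
$$U\wedge(\Psi^{\pm1})^*U^s\wedge[U,(\Psi^{\pm1})^*U^s]=0.\tag{3.8}$$
With the plus sign, each Taylor coefficient of the left side is a finite sum $\sum_\nu\alpha_\nu e^{\nu s}$, with algebraic $\alpha_\nu$ and distinct algebraic $\nu$. It vanishes at $s=T$ by Lemma 2.2. By (T-a), all $\alpha_\nu$ are zero. Pulling the identity back by $\Psi^{-1}e^{-sS}$ gives the one with the minus sign and parameter $-s$.

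It now suffices to prove $Z=0$, since then $U_t=U^t$ and (3.8) is (b). Suppose that $Z\ne0$, and let $Z_d$ be its lowest homogeneous part, of degree $d\ge2$.

*Claim 2: for small $s\ne t$, the vector $\mathrm D^2Z_d(\gamma_s,\gamma_t)$ is everywhere a multiple of $\gamma_t-\gamma_s$.* Up to terms of order $d$,
$$(\Psi^{\pm1})^*U^s=U^s\mp T\,\mathrm DZ_d\,\gamma_s .$$
Subtract the two identities (3.8) and take the part of degree $d-2$. This gives $\gamma_0\wedge\gamma_s\wedge\mathrm D^2Z_d(\gamma_0,\gamma_s)=0$. The $u$-component of $Z_d$ is zero, and that of each $\gamma_s$ is one. So the claim holds when one parameter is zero. The general case follows because $Z_d$ commutes with $S$.

*Claim 3: $d=2$.* By Claim 2 and symmetry, $\mathrm D^3Z_d(\gamma_r,\gamma_s,\gamma_t)$ is a multiple of both $\gamma_s-\gamma_r$ and $\gamma_t-\gamma_r$. For small distinct $r,s,t$, these two vectors are independent, because $N\ge3$. The $\gamma_t$ span the space, so $\mathrm D^3Z_d=0$.

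*Claim 4: $d=2$ is impossible.* Put $B=\mathrm D^2Z_2$ and $L=B(\gamma_0,\cdot)$. The values of $L$ lie in $\ker du$. At $s=0$, the part of degree one in (3.8) gives $Ly\wedge L\gamma_0=0$ for every vector $y$.

If $L\gamma_0\ne0$, then for small $t\neq0$ the nonzero vector $L\gamma_t$ is parallel to both $L\gamma_0$ and $\gamma_t-\gamma_0$. This contradicts general position, so $L\gamma_0=0$.

Each $\gamma_t-\gamma_0$, for small $t>0$, is now an eigenvector of $L$. Its eigenvalue is continuous in $t$, and hence equals a constant $\lambda$. These vectors span $\ker du$, so $B(\gamma_0,\gamma_t)=\lambda(\gamma_t-\gamma_0)$ for all $t$. Invariance under $S$ gives $B(\gamma_s,\gamma_t)=\lambda(\gamma_t-\gamma_s)$. Since $B$ is symmetric, $\lambda=0$. Thus $B=0$, a contradiction. ∎

**Corollary 3.5.** *Let $\Sigma$ be a control-affine plant satisfying the hypotheses and condition (a) of Theorem 3.4. In the coordinates of (c), the input is a polynomial $u=\alpha(z)+\beta(z)v$ of degree at most $n+1$. If no nontrivial combination of the poles with nonnegative integer coefficients vanishes, then $\Sigma$ is state-linear. This applies in particular when $A$ is Hurwitz.*

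*Proof.* From $bv=\mathrm D\phi\,(f_0+ug)-A\phi$ we see that $v$ is affine in $u$. So $u$ is affine in $v$, that is, along the constant direction $\gamma_0$ of $(z,v)$-space. Since $u$ is invariant under $e^{tM}$, it is affine along every $\gamma_t$. In a basis of $N$ such vectors it is affine in each variable, and hence a polynomial of degree at most $N$.

Under the last hypothesis, the only monomials in eigencoordinates of $M$ that are invariant under $e^{tM}$ are the powers of $v$. Therefore $u=v$. ∎

**Remark 3.6.**

(a) The eigenvalues of almost every real matrix are $\mathbb Q$-independent, as Corollary 3.3 requires.

(b) For $n=2$, the condition $p+q>n$ says only that the two periods differ.

(c) The proof of Theorem 3.4 uses only the case $k=1$ of (2.1). That of Theorem 3.1 uses all $k$.

## 4 Applications

### 4.1 Deciding whether the domain of linearization is empty

Theorem 3.4 gives an alternative for the plants it covers. Either no algebraic period admits a linearization at the equilibrium, or a single pair $(\phi,\psi)$ serves for all of them. In the second case, the estimates of [1] for the domains on which $\phi$ and $\psi(x,\cdot)$ are invertible need to be computed only once.

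The alternative can be decided although $F_T$ usually has no closed form.

**Proposition 4.1.** *There is an algorithm which, given a plant with $f\in\mathbb Q[x,u]^n$ and simple nonzero poles, and a rational $T>0$, decides whether $\Sigma_T$ is feedback linearizable.*

*Proof.* We test condition (b) of Theorem 3.4 by the standard ideal-chain method. The jet $(\Phi_t,\mathrm D\Phi_t,\mathrm D^2\Phi_t)$ is an integral curve of a polynomial vector field $Y$, starting at $((x,u),I,0)$. After multiplication by a power of $\det\mathrm D\Phi_t$, the components of $U\wedge U_t\wedge[U,U_t]$ are polynomials $\Pi_j$ in this jet.

Let $I_k$ be the ideal generated by the $Y^l\Pi_j$ with $l\le k$. Using Gröbner bases, find $k$ with $I_k=I_{k+1}$. This ideal is $Y$-invariant, so it contains every $Y^l\Pi_j$. By analyticity, (b) holds if and only if the generators of $I_k$ vanish at $((x,u),I,0)$ identically in $(x,u)$. ∎

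**Example 4.2.** Condition (c) makes the poles the same at all nearby equilibria. For the pendulum $\ddot y+k\dot y+\sin y=u$ they vary. Hence, for rational $k\in[0,2)$, no rational period gives a feedback linearizable sampled model at the origin.

More generally, take any planar control-affine plant with linear part $\ddot y+\dot y+y=u$ and arbitrary real nonlinear terms. Its poles are algebraic and $\mathbb Q$-independent. By Corollary 3.3, unless the plant is state-linear, at most one rational period gives a feedback linearizable sampled model.

### 4.2 Exceptional plants

**Example 4.3 (arithmetic hypotheses).** On $\mathbb C^2\times\mathbb R=\mathbb R^5$, with $\mu_1=-1+\mathrm i$ and $\mu_2=-2+2\mathrm i$, consider
$$\dot z_j=\mu_j(z_j+u),\qquad \dot y=-3(y+u)+\mathrm{Im}(z_1z_2)+u\,\mathrm{Im}(z_1+z_2).$$
This plant is control-affine, with integer coefficients and simple stable poles. Put $\xi_j=z_j+u$ and $\eta=y+u$. For constant $u$,
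$$\xi_j(t)=e^{\mu_jt}\xi_j,\qquad \eta(t)=e^{-3t}\Big(\eta+\mathrm{Im}\Big(\xi_1\xi_2\int_0^te^{3\mathrm is}\,ds\Big)\Big).$$
At $T=2\pi k/3$ the integral vanishes and the sampled model is globally linear. It is controllable when $3\nmid k$. On the other hand,
$$[U,U_t]=\tfrac23(e^{2t}-e^t)\sin\tfrac{3t}2\,\sin\tfrac t2\;\partial_\eta ,$$
so (2.1) fails at every period outside $\frac{2\pi}3\mathbb Z$.

Thus the period in Theorem 3.4 cannot be an arbitrary real number, and the independence hypothesis in Theorem 3.1 cannot be omitted. Multiplying the right side by $2\pi/3$ gives a plant that is linearizable at period $1$ but not at period $1/2$. So the hypothesis on the coefficients in Theorem 3.4 is needed as well.

**Example 4.4 (zero poles).** Consider $\dot x_1=u$, $\dot x_2=x_1+x_1^2+u^2/6$. With $s=x_1$ and $s'=x_1^+$,
$$x_2^+=x_2+\tfrac T2(s+s')+\big(\tfrac T3+\tfrac1{6T}\big)(s^2+s'^2)+\tfrac13\big(T-\tfrac1T\big)ss' .$$
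Condition (2.1) says that the slope $\partial x_2^+/\partial s'$ does not depend on $s$. This holds only for $T=1$. At that period, $x_2-(x_1+x_1^2)/2$ is a linearizing output. So Theorem 3.4 needs some hypothesis on the poles.

**Example 4.5 (feedback may be needed).** The Ermakov–Pinney equation [15] $\ddot y=-y+(1+u)y^{-3}$ has poles $\pm2\mathrm i$ at $y=1$. For constant $u$, the quantity $J=\dot y^2+y^2+(1+u)y^{-2}$ is conserved, and $(y^2)''=-4y^2+2J$. So condition (c) of Theorem 3.4 holds, with $v=(J-2)/1$ corrected to have linear part $u$; here $J-2$ already has this linear part, and one may take $z=((y^2-1)/2,\ y\dot y)$. But $[g,[f_0,g]]=(0,-6y^{-7})$, so the plant is not state-linear. The restriction on the poles in Corollary 3.5 therefore cannot be dropped.

## 5 Conclusion

For analytic single-input plants, the rigidity of sampled feedback linearization does not require an interval of periods. Two suitably independent periods force a control-affine plant to be state-linear, whatever its nonlinear terms. One algebraic period determines the answer for plants with algebraic coefficients and simple nonzero poles.

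We have not settled whether one generic period suffices for control-affine plants with rationally independent poles and arbitrary real coefficients. The proof of Lemma 3.2 needs two flags, and one period supplies only one. Plants with several inputs are not treated here.

## Appendix A From pairwise integrability to a common linearization

The argument below is in the style of classical web geometry. See [16] for webs of curves and their history.

**Proposition A.1.** *For any plant, condition (b) of Theorem 3.4 implies condition (c).*

*Proof.* Pulling (b) back by the flow shows that $[U_s,U_t]$ lies in the span of $U_s$ and $U_t$, for small $s\ne t$. Recall that $N\ge3$. Fix small distinct $t_0,\dots,t_N>0$, and a small interval $J\ni0$ containing none of them.

*Claim 1: the fields separate variables.* Any $N-1$ of $U_{t_1},\dots,U_{t_N}$ span an integrable distribution. Their first integrals are coordinates $y_1,\dots,y_N$ in which $U_{t_i}$ is parallel to $\partial_i$.

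For $t\in J\cup\{t_0\}$, write $U_t=\sum w_i\partial_i$. By general position, every $w_i(0)\ne0$. Integrability with $\partial_k$ says that $\vartheta_k=\partial_k\log|w_i|$ is the same for all $i\ne k$. Choosing $i\notin\{k,l\}$ gives $\partial_l\vartheta_k=\partial_k\vartheta_l$. So $\sum\vartheta_kdy_k=d\log m$ with $m(0)=1$, and
$$W_t:=U_t/m=\sum_ip_i(y_i)\,\partial_i .$$
Reparametrize each $y_i$ so that $W_{t_0}=\sum\partial_i$.

Write $[W_s,W_t]$ as a combination of $W_s$ and $W_t$. By general position, the coefficients can be computed from any two components $i,j$. They therefore depend only on $(y_i,y_j)$, for every such pair, and so are constant. In particular, for $t\in J$,
$$p_i'=\alpha_tp_i+\beta_t\qquad\text{for all }i,$$
where $\alpha_t$ is continuous in $t$. The values $p_i(0)$ are distinct, again by general position.

*Claim 2: $\alpha_t$ is constant on $J$.* Let $W_s,W_t$ have components $p_i,q_i$, and suppose that $\alpha_s\ne\alpha_t$. The components of their bracket are $(\alpha_t-\alpha_s)p_iq_i+\beta_tp_i-\beta_sq_i$. So there are constants $k_1,k_2$ with
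$$(p_i-k_1)(q_i-k_2)=k_1k_2\qquad\text{for all }i .$$
Neither constant is zero, since the $p_i(0)$ are distinct and nonzero, and so are the $q_i(0)$. Logarithmic differentiation gives
$$\alpha_s+\alpha_t+\frac{k_3}{p_i-k_1}+k_4(p_i-k_1)=0$$
with constants $k_3,k_4$. This holds at three distinct values of $p_i$, so $\alpha_t=-\alpha_s$. Thus $\alpha_t$ takes at most two values, and by continuity it equals a constant $\alpha$.

Put $\xi_i=\int_0^{y_i}e^{-\alpha y}dy$. In these coordinates $W_t=W_t(0)+\beta_t\xi$ for all $t\in J$. Call the line field of a vector field $a+\beta\xi$ a *pencil*. The map $\eta=\xi/(1+\ell\xi)$, with $\ell$ a row vector, sends this pencil to the pencil of
$$a+(\beta-\ell a)\eta .\tag{A.1}$$

*Claim 3: $\Phi_s$ is projective for small $s$.* This map carries $N+2$ pencils in general position to pencils. By (A.1), we can compose it on both sides with projective maps fixing $0$ so that it preserves the $N$ coordinate directions. The resulting map is $G=(G_1(\xi_1),\dots,G_N(\xi_N))$.

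Let $W=a+\beta\xi$ and $\tilde W=\tilde a+\tilde\beta\xi$ define the other two pencils. Mark the data of their images by hats. The ratio $G_i'(a_i+\beta\xi_i)/(\hat a_i+\hat\beta G_i)$ is the same for all $i$, and hence constant. After rescaling, $G_*W=\hat W$, and likewise for $\tilde W$.

The bracket $e=[W,\tilde W]=\tilde\beta a-\beta\tilde a$ is a constant field, and $[e,W]=\beta e$. If $e\ne0$, pushing this relation forward gives $\hat\beta=\beta$. If $e=0$, then also $\hat e=0$, and $\beta=\hat\beta=0$. In both cases $G_i'(a_i+\beta\xi_i)=\hat a_i+\beta G_i$. Differentiating gives $G_i''=0$, which proves the claim.

*Conclusion.* Make the chart $\xi$ tangent to $(x,u)$ by a linear change. Differentiating $\Phi_s$ at $s=0$ gives $X=M\xi-(\ell\xi)\xi$ for some row vector $\ell$.

Since $M$ has rank $n$, the implicit function theorem gives a curve of equilibria through $0$. Along it, $\ell\xi$ is an eigenvalue of $M$ that tends to zero, and so equals zero. Hence $\ell$ vanishes on $\ker M$, and $\ell=mM$ for some row vector $m$.

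In the coordinates $\eta=\xi/(1-m\xi)$ we have $X=M\eta$. We may add any multiple of $du$ to $m$, because $du\,M=0$. Since $du(\gamma_0)=1$, formula (A.1) lets us choose this multiple so that $U$ has the constant direction $\gamma_0$. The first $n$ components of $\eta$ then depend on $x$ alone, and $(z,v)=\eta$ satisfies (c). ∎
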